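# Near-Optimal Distributed Newton Methods for Every Pattern of Uplink Packet Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A server minimizes the average of $m\ge2$ convex losses over a convex set of diameter $D$. The downlink is reliable. After one initial round, uplink messages are lost according to an arbitrary pattern. We show that the best achievable error is determined, up to logarithmic factors, by a discrete nonlinear capacity $\mathsf C_\gamma$ of that pattern. For $M$-Lipschitz Hessians the error is $MD^3\mathsf C_{9/2}$. For losses that are $M$-similar to a convex loss held by the server it is $MD^2\mathsf C_3$, whatever their smoothness constant. One method attains both bounds without knowing the pattern. Its messages contain logarithmically many Hessians in the first case and logarithmically many vectors in the second; local computation is not counted. The lower bounds hold for each pattern, in sufficiently high dimension, against all randomized protocols that use up to exponentially many bits. In particular, if an adversary may erase a fraction $p\in[1/T,1/2]$ of the $T$ rounds on each of $m\ge5/p$ links, the optimal error for Lipschitz Hessians is $MD^3(T^{-7/2}+p^{9/2})$ up to logarithmic factors.

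## 1 Introduction

We study the problem

$$\min_{x\in X} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad X\subset\mathbb R^d, \tag{1}$$

where client $i$ holds the convex loss $f_i$. Second-order methods are attractive here because they need few rounds. With Lipschitz Hessians and a reliable network, the error after $T$ rounds is of order $T^{-7/2}$.

Wen, Liu and Xu (2024) asked whether a distributed Newton method can withstand a lossy uplink. They proposed RED-New, gave a local analysis for independent losses, and left the role of forward error correction open. Actual losses come in bursts, vary between devices and may depend on the data. Two obstacles then arise.

- **Models age at different speeds.** Waiting for everyone ties the method to the longest outage. Proceeding without some clients feeds stale models into an accelerated iteration.
- **Outage lengths are unknown.** Optimal Newton methods expand the loss at an extrapolated point. The right point depends on how long the model must last, which a client cannot know when it transmits.

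This leads to the following question: *given the pattern of losses, how accurate can any protocol be, and can one Newton method reach that accuracy on all patterns?*

We answer it up to logarithmic factors, for a reliable downlink and an initial round in which every client is heard.

- We define the capacity $\mathsf C_\gamma$ of a loss pattern. Our method, **PACE** (Pattern-Adaptive Corrected Extrapolation), attains error $\tilde O(MD^3\mathsf C_{9/2})$ for Lipschitz Hessians. If the server holds a similar loss, it attains $\tilde O(MD^2\mathsf C_3)$ with messages of $\tilde O(d)$ numbers.
- We prove matching lower bounds for every pattern in high dimension. They allow arbitrary coding, full Hessians and advance knowledge of the pattern.
- We evaluate the capacity for periodic, independent, bursty and adversarial losses. With enough clients, adversarial loss creates an error floor that no code removes.

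Section 2 reviews earlier work and Section 3 presents the model and the method. Section 4 states and proves the two main theorems. Section 5 applies them, and Section 6 concludes.

## 2 Related Work

### Distributed Second-order Methods

The rate $T^{-7/2}$ is due to Monteiro and Svaiter (2013). Their line search was removed by Kovalev and Gasnikov (2022) and Carmon et al. (2022), and the matching oracle lower bound is due to Arjevani, Shamir and Shiff (2019).

DANE (Shamir, Srebro and Zhang 2014) and GIANT (Wang et al. 2018) use similarity between Hessians to avoid transmitting them. On a reliable network, Kovalev et al. (2022) attain the similarity lower bound that Arjevani and Shamir (2015) proved for span-type algorithms. Lin et al. (2023) and Wang (2026) treat partial participation, with clients sampled at random or chosen by the server.

### Optimization over Unreliable Networks

Yu et al. (2019) analyze a first-order method under independent packet loss. Bof et al. (2017) prove local exponential stability of a Newton–Raphson scheme when consecutive losses are bounded. Gu et al. (2021) allow arbitrary unavailability in a stochastic first-order method. Their statistical term is optimal, while their optimization term depends on the longest outage. We know of no earlier second-order guarantee that is near-optimal on each pattern.

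Our proofs borrow several devices. The upper bound uses contracted functions (Doikov and Nesterov 2020), running sums (Hadjicostis, Vaidya and Domínguez-García 2016), online learning with delayed corrections (Flaspohler et al. 2021) and Rademacher–Menshov chaining. The lower bound uses alternating chains (Arjevani and Shamir 2015), thresholded random directions (Woodworth and Srebro 2016) and an argument in the style of pointer chasing (Nisan and Wigderson 1993).

## 3 Algorithm Description

### Problem Description

**Model of packet loss.** In each round $t=0,\dots,T$, the server broadcasts and then every client sends a message. Let $\mathcal T_i$ be the set of rounds in which the message of client $i$ is delivered. We assume $0\in\mathcal T_i$ and call $(\mathcal T_i)_{i\le m}$ the *pattern*. A message may span many packets. For the upper bound, "delivered" means decodable. For the lower bound it is enough that nothing arrives in the other rounds.

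A *gap* of client $i$ is a pair $I=(a,b)$ of consecutive elements of $\mathcal T_i\cup\{T+1\}$. Let $\mathcal U$ be the set of sequences $0=u_0\le\dots\le u_{T+1}=1$, and write $|I|_u=u_b-u_a$. The *capacity* of the pattern is

$$\mathsf C_\gamma=\min_{u\in\mathcal U}\ \frac1m\sum_I|I|_u^\gamma , \tag{2}$$

where the sum runs over the gaps of all clients. One can read $u$ as a schedule that distributes the work over the rounds. Without losses, $\mathsf C_\gamma=(T+1)^{1-\gamma}$.

**Assumption 1.** The set $X$ is convex and compact, with diameter at most $D$. Each $f_i$ is convex and differentiable on a neighborhood of $X$.

**Assumption 2.** One of the following holds.

- **(N)** Each $\nabla^2f_i$ is $M$-Lipschitz on $X$. Set $\nu=2$.
- **(S)** The server holds a convex differentiable $f_0$, and each $\nabla(f_i-f_0)$ is $M$-Lipschitz on $X$. Set $\nu=1$.

Throughout, $q=\nu+1$, $\gamma=3q/2$ and $\mathsf C=\mathsf C_\gamma$. Neither case bounds the Hessians themselves.

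For $y\in X$ we define a convex *surrogate* $\hat f_i^y$. Under (N) it is the quadratic Taylor polynomial of $f_i$ at $y$. Under (S) it is $f_0(x)+\langle\nabla f_i(y)-\nabla f_0(y),x\rangle$, for which the client sends only $\nabla f_i(y)$. In both cases

$$\|\nabla f_i(x)-\nabla\hat f_i^y(x)\|\le M\|x-y\|^\nu\qquad(x\in X). \tag{3}$$

### The PACE Algorithm

Rescale so that $M=D=1$. The input is a point $x_0\in X$ and a tolerance $\eta\in(0,1]$. Let $N$ be the least power of two with $N\ge\max\{2,\eta^{-1/2}\}$, and put

$$J=1+\log_2N,\qquad A=\frac1{2C_0J^q\eta},\qquad A_k=A\Big(\frac kN\Big)^q,\qquad \alpha_k=A_k-A_{k-1}.$$

Here $C_0$ is the absolute constant of Lemma 3. The server performs $N$ internal *steps*, possibly several or none between two rounds. Starting from $z_0=x_0$, step $k$ produces $z_k\in X$ and $x_k=(A_{k-1}x_{k-1}+\alpha_kz_k)/A_k$.

**Look-ahead transmission.** Suppose $a$ steps have been completed. For $0\le l<J$, each client sends its surrogate at

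$$y_l=\frac{A_ax_a+(A_{b_l}-A_a)z_a}{A_{b_l}},\qquad b_l=a+2^{l+1}-1 .$$

If the message of client $i$ is delivered, $a$ becomes its *anchor* $a_i$. For a later step $k$ with this anchor, put $l=\lfloor\log_2(k-a)\rfloor$, $a'=a+2^l-1$ and $b'=b_l$, so that $a'<k\le b'$. Define

$$\vartheta_{i,k}=1-A_{a'}/A_{b'},\qquad \xi_{i,k}(z)=(1-\vartheta_{i,k})x_{a'}+\vartheta_{i,k}z,\qquad \hat f_{i,k}=\hat f_i^{y_l}.$$

**Correction transmission.** The error of the surrogate at step $k$ is

$$e_{i,k}=\frac{\alpha_k}m\big(\nabla f_i-\nabla\hat f_{i,k}\big)\big(\xi_{i,k}(z_k)\big).$$

Each message also carries $\sum_k\alpha_k\nabla f_i(\xi_{i,k}(z_k))$, summed over the steps since the anchor. On delivery, the server recovers the corresponding sum of the $e_{i,k}$. Let $E_k$ be the total of the sums recovered between steps $k-1$ and $k$.

**Model update.** Let $k(j)$ be the largest multiple of $2^j$ below $k$. Put

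$$h_k(z)=\langle E_k,z\rangle+\frac{\alpha_k}m\sum_i\frac{\hat f_{i,k}(\xi_{i,k}(z))}{\vartheta_{i,k}},$$

$$z_k=\arg\min_{z\in X}\Big\{h_k(z)+\sum_{r<k}\langle g_r,z\rangle+\frac12\|z-x_0\|^2-\frac1{8J}\sum_{j=0}^{J-1}\|z-z_{k(j)}\|^2\Big\}, \tag{4}$$

and $g_k=\nabla h_k(z_k)$. The objective in (4) is $3/4$-strongly convex, and under (N) it is quadratic.

**Pacing.** Define a clock that counts both steps and movement:

$$V_k=\sum_{r=1}^k\ \sum_{0\le j<J,\ 2^j\mid r}\|z_r-z_{r-2^j}\|^2,\qquad \sigma_k=\frac kN+\frac{V_k}{12J}.$$

The server takes step $k+1$ only when

$$\frac1m\sum_i(\sigma_k-\sigma_{a_i})^{\gamma-1}\le\eta. \tag{5}$$

> **Algorithm 1: PACE.** Set $k=0$. In each round:
> 1. The server broadcasts its new iterates and the list of clients heard in the previous round.
> 2. Each client sends its $J$ surrogates and its running sum.
> 3. The server updates the anchors and corrections of the clients it hears.
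> 4. While $k<N$ and (5) holds, it increases $k$ by one and performs (4).
> 5. If $k=N$, it returns $x_N$.

A message consists of $J$ surrogates and one vector. Over the whole run, the downlink carries $N\le2\eta^{-1/2}$ iterates.

## 4 Convergence Analysis

We write $f^*=\min_Xf$. The constants $c,C$ and those hidden in $\lesssim$ are absolute. The algorithm is analyzed in exact arithmetic.

**Theorem 1.** *Under Assumptions 1 and 2, PACE stops by round $T$ on every pattern with $\mathsf C\le8^{-\gamma}\eta$, even a pattern chosen adaptively. Its output satisfies*

$$f(x_N)-f^*\le C\,MD^q\,\eta\log^q(2/\eta).$$

**Theorem 2.** *Fix $m\ge2$, a pattern, $M,D>0$, and case (N) or (S). There are $c_0>0$ and $d_0$, depending on the pattern, with the following property. Let $d\ge d_0$, and let a randomized protocol deliver at most $e^{c_0d}$ uplink bits. Then some instance on a ball $X$ of diameter $D$ satisfies Assumptions 1 and 2 and makes the output $\hat x\in X$ obey*

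$$f(\hat x)-f^*\ge c\,MD^q\,\mathsf C$$

*with probability at least $0.9$. The protocol may know the pattern and use unlimited computation and downlink.*

**Remark 1.** The choice $\eta=8^\gamma\mathsf C$ gives error $O(MD^q\mathsf C\log^q(2/\mathsf C))$. If this $\eta$ exceeds one, minimize the average of the round-0 surrogates instead; by (3), this has error at most $MD^q$. The two bounds therefore differ by $O(\log^q(2/\mathsf C))$.

### Proof of Theorem 1

Suppose $K$ steps have been performed, where $1\le K\le N$. A *run* of client $i$ is a maximal interval $(a,b]\subset(0,K]$ of steps during which its anchor is $a$.

For the analysis, append a virtual step $K+1$. In it, $h_{K+1}(z)=\langle E_{K+1},z\rangle$, and $E_{K+1}$ collects all errors not yet applied. The errors of each run $(a,b]$ then enter exactly one of the vectors $g_k$, namely $g_{b+1}$.

**Lemma 1.** *For all $w\in X$,*

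$$A_K\big(f(x_K)-f(w)\big)\le\sum_{k=1}^{K+1}\langle g_k,z_k-w\rangle+\mathrm{Err},\qquad \mathrm{Err}=\sum_{\text{runs}}\ \sum_{a<k\le b}\langle e_{i,k},z_k-z_{b+1}\rangle .$$

*Proof.* Each run splits into pieces $(a',r]$, with $r\le b'$, on which $\vartheta=\vartheta_{i,k}$ is constant. Fix a piece, and write $x=x_{a'}$ and $\xi_k=\xi_{i,k}(z_k)$. Then

$$x_r=x+\sum_{a'<k\le r}\frac{\alpha_k}{\vartheta A_r}(\xi_k-x).$$

The coefficients sum to $(1-A_{a'}/A_r)/\vartheta\le1$. Convexity therefore gives

$$A_r\big(f_i(x_r)-f_i(x)\big)\le\sum_k\frac{\alpha_k}\vartheta\big(f_i(\xi_k)-f_i(x)\big).$$

It also gives $f_i(\xi_k)-(1-\vartheta)f_i(x)-\vartheta f_i(w)\le\vartheta\langle\nabla f_i(\xi_k),z_k-w\rangle$. Combining the two,

$$A_r\big(f_i(x_r)-f_i(w)\big)-A_{a'}\big(f_i(x_{a'})-f_i(w)\big)\le\sum_{a'<k\le r}\alpha_k\langle\nabla f_i(\xi_k),z_k-w\rangle .$$

Telescope over the pieces and average over the clients. Finally, substitute $\frac{\alpha_k}m\sum_i\nabla f_i(\xi_{i,k}(z_k))=g_k-E_k+\sum_ie_{i,k}$. ∎

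**Lemma 2.** *For $k\le K+1$ and $w\in X$,*

$$\sum_{r\le k}\langle g_r,z_r-w\rangle\le\frac12-\frac{V_k}{12J}.$$

*Moreover, $\|z_b-z_a\|^2\le24J^2(\sigma_b-\sigma_a)$ whenever $0\le a\le b\le K+1$.*

*Proof.* Define

$$\Psi_k(w)=\sum_{r\le k}\langle g_r,z_r-w\rangle-\frac12\|w-x_0\|^2+\frac1{8J}\sum_j\|w-z_{k(j)}\|^2 .$$

Let $\Psi_k^+$ be the same function with the centers $z_{(k+1)(j)}$. By the optimality condition of (4), $z_k$ maximizes $\Psi_k$ on $X$. Hence $\Psi_k(w)\le\Psi_k(z_k)-\frac38\|w-z_k\|^2$.

The centers that change are those with $2^j\mid k$, and they move to $z_k$. With $d_j=z_k-z_{k-2^j}$ for these $j$,

$$\Psi_k^+(w)=\Psi_k(w)-\frac1{8J}\sum_j\|d_j\|^2-\frac1{4J}\Big\langle w-z_k,\sum_jd_j\Big\rangle .$$

Maximizing over $w$ and using $\|\sum_jd_j\|^2\le J\sum_j\|d_j\|^2$, we get

$$\max_X\Psi_k^+\le\Psi_k(z_k)-\frac1{12J}\sum_j\|d_j\|^2.$$

Also $\Psi_k(z_k)=\Psi_{k-1}^+(z_k)$ and $\Psi_0^+\le0$. By induction, $\max_X\Psi_k^+\le-V_k/(12J)$, which proves the first claim.

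The interval $(a,b]$ is a disjoint union of at most $2J$ aligned dyadic intervals of length at most $N$. Cauchy–Schwarz gives $\|z_b-z_a\|^2\le2J(V_b-V_a)$, which proves the second claim. ∎

**Lemma 3.** *There is an absolute constant $C_0$ such that, for any choice of $A>0$, $\mathrm{Err}\le C_0AJ^q\eta\,\sigma_{K+1}$.*

*Proof.* Let $k$ lie in a run $(a,b]$ of client $i$, and put $\rho_k=\max_{a<r\le k}\|z_r-z_a\|$. From the definitions,

$$A_{b'}\big(\xi_{i,k}(z_k)-y_l\big)=\sum_{a<r\le a'}\alpha_r(z_r-z_a)+(A_{b'}-A_{a'})(z_k-z_a).$$

We have $1-A_a/A_{b'}\le q(b'-a)/b'\le2q(k-a)/k$ and $\alpha_k\le qAk^\nu/N^q$. So (3) yields

$$\|e_{i,k}\|\lesssim\frac A{mN}\Big(\frac{k-a}N\Big)^\nu\rho_k^\nu . \tag{6}$$

Put $s_{i,k}=\sigma_{k-1}-\sigma_a+1/N$, $s=s_{i,b}$ and $\Delta=\sigma_{b+1}-\sigma_{b-1}$. Each step advances $\sigma$ by at least $1/N$. Thus $(b-a)/N\le s$ and $1/N\le\min\{s,\Delta\}$.

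*Steps $k<b$.* There are at most $Ns$ of them. Lemma 2 gives $\rho_k\lesssim J\sqrt s$ and $\|z_k-z_{b+1}\|\lesssim J\sqrt{s+\Delta}$. By (6), their total contribution to $\mathrm{Err}$ is

$$\lesssim\frac{AJ^q}m\,s^{\gamma-1/2}\sqrt{s+\Delta}\le\frac{AJ^q}m\,s^{\gamma-1}(s+\Delta).$$

*Step $k=b$.* We have $\rho_b\le1$ and $\rho_b\lesssim J\sqrt{s+\Delta}$. Since $\nu\ge1$, this gives $\rho_b^\nu\lesssim J^\nu(s^{\nu/2}+\sqrt\Delta)$. Also $\|z_b-z_{b+1}\|\lesssim J\sqrt\Delta$. The contribution is therefore

$$\lesssim\frac{AJ^q}m\cdot\frac{s^\nu}N\big(s^{\nu/2}\sqrt\Delta+\Delta\big).$$

For the first term, use $1/N\le\sqrt{s\Delta}$. For the second, use $s^\nu/N\le s^{\gamma-1}+N^{-2}$, which follows by distinguishing whether $1/N\le s^{q/2}$. Since $N^{-2}\le\eta$, we obtain

$$\mathrm{Err}\lesssim\frac{AJ^q}m\sum_{\text{runs}}\big[s^\gamma+(s^{\gamma-1}+\eta)\Delta\big]. \tag{7}$$

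Condition (5) and $\gamma-1\ge2$ imply $\frac1m\sum_is_{i,k}^{\gamma-1}\lesssim\eta$ for every $k\le K$. Set $\sigma_{-1}=-1/N$. Telescoping within a run gives

$$s^\gamma\le\gamma\sum_{a<k\le b}s_{i,k}^{\gamma-1}(\sigma_{k-1}-\sigma_{k-2}).$$

Hence $\frac1m\sum_{\text{runs}}s^\gamma\lesssim\eta\sigma_K$. Group the remaining terms of (7) by the endpoint $b$. Divided by $m$, they sum to $\lesssim\eta\sum_b(\sigma_{b+1}-\sigma_{b-1})\le2\eta\sigma_{K+1}$. ∎

**Accuracy.** Apply the three lemmas with $w$ a minimizer of $f$. By the choice of $A$, and since $(K+1)/N\le3/2$,

$$A_K\big(f(x_K)-f^*\big)+\tfrac12\sigma_{K+1}\le2 .$$

For $K=N$ this gives the stated error. It also shows that the clock never exceeds $4$.

**Termination.** Suppose PACE has not stopped after round $T$. Let $\sigma^{(t)}$ be the clock at the start of round $t$, for $0\le t\le T+1$. For $t\ge1$, let $I_i(t)=(a,b)$ be the gap of client $i$ with $a<t\le b$, and write $a_i(t)$ for its left end. The server waits only when (5) fails, so

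$$\frac1m\sum_i\big(\sigma^{(t)}-\sigma^{(a_i(t))}\big)^{\gamma-1}>\eta\qquad(1\le t\le T+1). \tag{8}$$

Let $u$ attain the minimum in (2). The sequence $8u_t-\sigma^{(t)}$ starts at $0$, ends at $4$ or more, and increases by at most $8(u_t-u_{t-1})$ at time $t$. Let $G$ be the set of $t\ge1$ at which it equals its running maximum. Then $\sum_{t\in G}(u_t-u_{t-1})\ge1/2$.

For $t\in G$ we have $\sigma^{(t)}-\sigma^{(a_i(t))}\le8|I_i(t)|_u$. Multiply (8) by $u_t-u_{t-1}$ and sum over $G$:

$$\frac\eta2\le\frac{8^{\gamma-1}}m\sum_i\sum_t(u_t-u_{t-1})|I_i(t)|_u^{\gamma-1}=8^{\gamma-1}\mathsf C .$$

This contradicts $\mathsf C\le8^{-\gamma}\eta$. ∎

### Proof of Theorem 2

We first build a hard function in dimension $2T+3$, and then hide its coordinates in $\mathbb R^d$.

Let $n=2T+2$. Split the clients into groups $\chi=0$ and $\chi=1$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For client $i$ in group $\chi$, cut the set $\{0,\dots,n\}$ just after $2t+\chi$ for every $t\in\mathcal T_i$. The resulting intervals are the *blocks* of client $i$. Blocks of different clients are regarded as distinct. Two facts follow.

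- Each pair $\{v,v+1\}$ is cut by clients of at most one group.
- Each gap $I=(a,b)$ has a block $B(I)$ that contains $2t$ for all $a<t\le b$.

**Lemma 4.** *There are $h>0$, vectors $a_B\in\mathbb R^{n+1}$ supported on the blocks $B$, each of norm $0$ or $1$, and a vector $y^\circ$ of norm $1/2$ orthogonal to all of them, such that*

$$F(y)=-hy_0+\frac1m\sum_B|\langle a_B,y\rangle|^q$$

*satisfies $F(y)\ge F(y^\circ)+c_1\mathsf C$ whenever $y_n=0$. Here $c_1>0$ is absolute.*

*Proof.* **Step 1: weights.** Let $u$ attain the minimum in (2), and put $\ell_I=|I|_u$. First-order optimality gives $\frac1m\sum_I\ell_I^{\gamma-1}|I|_{u'}\ge\mathsf C$ for every $u'\in\mathcal U$. By Hölder's inequality with exponents $3/2$ and $3$,

$$\frac1m\sum_I\ell_I^{\gamma-3}|I|_{u'}^3\ge\mathsf C\qquad(u'\in\mathcal U), \tag{9}$$

with the convention $0^0=1$.

Give each client $i$ a partner $i^*$ in the other group, using no client more than twice. For a gap $I=(a,b)$ of client $i$, let $\mathcal N(I)$ consist of the blocks of $i$ and $i^*$ that meet $\{2a,2a+1,2a+2\}$. There are at most four, and $B(I)$ is among them. We can therefore choose $\lambda_B>0$ with

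$$\lambda_B\ge\ell_I\ \text{ whenever }B\in\mathcal N(I),\qquad \frac1m\sum_B\lambda_B^\gamma\le5\mathsf C .$$

Put $\omega_B=\lambda_B^{\gamma-3}/m$.

**Step 2: a convex program.** Over real variables $\varphi_v$ and $c_B$, maximize $\varphi_n-\varphi_0$ subject to

$$\sum_{B\ni v}\omega_B(\varphi_v-c_B)^2\le1\qquad(0\le v\le n). \tag{10}$$

By translation we may take $\varphi_0=0$. The feasible set is then compact, because consecutive indices share a block. Fix an optimal solution, with value $\Phi>0$. We claim that

$$\Phi^2\le1080/\mathsf C. \tag{11}$$

Fix $t\in\{1,\dots,T+1\}$. For a client $j$, let $Q_j$ be the sum of its terms in (10) over $v\in\{2t-2,2t-1,2t\}$. Then $\sum_jQ_j\le3$. Let $I=(a,b)$ be the gap of client $i$ with $a<t\le b$. For any $s$ between $\varphi_{2t-2}$ and $\varphi_{2t}$, we have

$$\frac1m\ell_I^{\gamma-3}(s-c_{B(I)})^2\le10(Q_i+Q_{i^*}). \tag{12}$$

By convexity it suffices to check the two endpoints. An endpoint whose index lies in $B(I)$ is immediate.

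The remaining case is $s=\varphi_{2t-2}$ with $t=a+1$. The pairs $\{2t-2,2t-1\}$ and $\{2t-1,2t\}$ lie in blocks $B',B''\in\mathcal N(I)$. Apply Cauchy–Schwarz to the five differences along the sequence

$$\varphi_{2t-2},\ c_{B'},\ \varphi_{2t-1},\ c_{B''},\ \varphi_{2t},\ c_{B(I)}.$$

No term of $Q_i+Q_{i^*}$ is used more than twice, so (12) follows.

The right side of (12), summed over $i$, is at most $90$. Let $U_t=\max_{r\le t}\varphi_{2r}$. Every $s\in(U_{t-1},U_t]$ lies between $\varphi_{2t-2}$ and $\varphi_{2t}$. Integrating over $s$ and summing over $t$ gives

$$\frac1{12m}\sum_I\ell_I^{\gamma-3}(U_b-U_a)^3\le90\,U_{T+1}.$$

Now apply (9) to $u'=U/U_{T+1}$ and use $U_{T+1}\ge\Phi$. This proves (11).

**Step 3: the dual solution.** The origin is strictly feasible, so (10) has multipliers $\pi_v\ge0$. With $r_{B,v}=\varphi_v-c_B$, stationarity reads

$$\sum_{v\in B}\pi_vr_{B,v}=0,\qquad 2\pi_v\sum_{B\ni v}\omega_Br_{B,v}=\mathbb 1_{v=n}-\mathbb 1_{v=0}.$$

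In particular $\pi_0,\pi_n>0$. Multiply the second identity by $\varphi_v$ and sum. The first identity and complementary slackness then give

$$\sum_v\pi_v=\sum_v\pi_v\sum_{B\ni v}\omega_Br_{B,v}^2=\Phi/2 .$$

Let $j_B$ have entries $2\omega_B\sqrt{\pi_v}\,r_{B,v}$ for $v\in B$, and zero elsewhere. Let $a_B=j_B/\|j_B\|$, or $a_B=0$ if $j_B=0$. Let $y^\circ_v=\sqrt{\pi_v/(2\Phi)}$. Then $\|y^\circ\|=1/2$, $\langle a_B,y^\circ\rangle=0$, and

$$\sum_B\langle j_B,y\rangle=\frac{y_n}{\sqrt{\pi_n}}-\frac{y_0}{\sqrt{\pi_0}},\qquad\sum_B\frac{\|j_B\|^2}{\omega_B}=2\Phi .$$

Write $h=h'/\sqrt{\pi_0}$, so that $F(y^\circ)=-h'/\sqrt{2\Phi}$. For $\rho=1/200$ and every real $\tau$,

$$\frac{|\tau|^q}m\ge\rho^{q-2}\omega_B\tau^2-\frac{\rho^q\lambda_B^\gamma}m .$$

Indeed, this is trivial when $|\tau|\ge\rho\lambda_B^{3/2}$, and otherwise the right side is negative. If $y_n=0$, then with $\tau_B=\langle a_B,y\rangle$,

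$$F(y)\ge\sum_B\big(h'\|j_B\|\tau_B+\rho^{q-2}\omega_B\tau_B^2\big)-5\rho^q\mathsf C\ge-\frac{h'^2\Phi}{2\rho^{q-2}}-5\rho^q\mathsf C .$$

Choose $h'=\rho^{q-2}/(\Phi\sqrt{2\Phi})$. By (11),

$$F(y)-F(y^\circ)\ge\frac{\rho^{q-2}}{4\Phi^2}-5\rho^q\mathsf C\ge10^{-4}\rho^{q-2}\mathsf C .\qquad∎$$

**The random instance.** By scaling, take $X$ to be the unit ball and $M=20$. In case (S), take $f_0=0$. Let $\Theta$ have independent columns $\theta_0,\dots,\theta_n\sim\mathcal N(0,I/d)$, and make $\theta_0$ public.

For each of its blocks with $a_B\ne0$, client $i$ receives a table of $Z$ vectors. A uniformly random position holds $\Theta a_B$. All other entries are independent $\mathcal N(0,I/d)$ *decoys*. Positions and decoys are drawn independently for all tables.

The blocks of one client are disjoint. Its table entries are therefore marginally independent Gaussian vectors, and they are independent of the positions. Define

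$$f_i(x)=-h\langle\theta_0,x\rangle+\sum_{\zeta\text{ in the tables of }i}\psi(\langle\zeta,x\rangle),\qquad\psi(s)=(|s|-\kappa)_+^q .$$

Fix $\kappa>0$ so small that replacing $|\cdot|^q$ by $\psi$ changes $F$ by at most $c_1\mathsf C/2$ on $\{\|y\|\le2\}$.

**Lemma 5.** *Consider a deterministic protocol that is given the tables and delivers at most $S$ bits. The joint law of its transcript and $\Theta$ is within total variation distance*

$$2^{m(T+1)}\big(e^{-S}+\sqrt{6S/Z}\big)$$

*of a law under which $\theta_n\sim\mathcal N(0,I/d)$ is independent of the transcript.*

*Proof.* Make all delivered messages public. Order them by *level*, where a message from group $\chi$ in round $t$ has level $2t+\chi$. All levels are below $n$. The sender of a message of level $k$ has a cut just after $k$.

Consider one such message $W$. Let $R$ be the set of tables of its sender that are consistent with the preceding transcript. Given $\Theta$, the inputs of the clients are independent. So in the real process, $W$ is generated by drawing the sender's tables from their law given $\Theta$, conditioned on $R$.

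Define an ideal process that instead uses the law $P$ of the tables given $\theta_0,\dots,\theta_k$, conditioned on $R$. In the ideal process, the vectors $\theta_v$ with $v>k$ are independent of the transcript so far and of $\theta_0,\dots,\theta_k$. In particular, $\theta_n$ is independent of the final transcript.

Let $Y=(\Theta a_B)_B$, where $B$ ranges over the sender's blocks beyond $k$ that have tables. Let $\Gamma$ be its Gaussian law. The real and ideal message laws are $P(W\in\cdot\mid R,Y)$ and $P(W\in\cdot\mid R)$.

Under $P$, the vector $Y$ consists of one uniformly selected entry from each of several Gaussian tables. The selection is independent of the tables. The chain rule and convexity of relative entropy therefore give, for any event $R'$ determined by the tables,

$$\mathrm{KL}\big(P(Y\in\cdot\mid R')\,\|\,\Gamma\big)\le\frac1Z\log\frac1{P(R')}.$$

Suppose $P(R)\ge e^{-2S}$. Apply this bound to $R'=R\cap\{W=\omega\}$ and average over the at most $2^S$ values $\omega$. By Pinsker's inequality, the law of $(Y,W)$ given $R$ is within $\sqrt{3S/(2Z)}$ of $\Gamma\otimes P(W\in\cdot\mid R)$. Its first marginal is thus equally close to $\Gamma$. So for $Y\sim\Gamma$, the expected distance between the two message laws is at most $\sqrt{6S/Z}$.

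Given $\theta_0,\dots,\theta_k$, a preceding transcript has real probability at most $P(R)$. The event $P(R)<e^{-2S}$ therefore has real probability at most $2^Se^{-2S}\le e^{-S}$.

Let $\delta$ be the distance between the two processes before this message. The ideal probability of that event is at most $e^{-S}+\delta$. After the message, the distance is thus at most $2\delta+e^{-S}+\sqrt{6S/Z}$. There are at most $m(T+1)$ messages. ∎

**Completing the proof.** Take $S=e^{c_0d}$ and $Z=\lceil e^{2c_0d}\rceil$, and condition on the coins of the protocol. Let $s_0=\lceil3/\kappa^2\rceil$ and $x^\circ=\Theta y^\circ$.

If $c_0$ is small enough, Gaussian tail bounds and Lemma 5 show that the following hold with probability $1-o(1)$ as $d\to\infty$, uniformly over protocols.

1. $\Theta^\top\Theta=I+o(1)$, and hence $x^\circ\in X$.
2. The Gram matrix of each client's table vectors is entrywise within $1/(2s_0)$ of the identity.
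3. Every table vector $\zeta$ has $|\langle\zeta,x^\circ\rangle|\le\kappa$. For decoys this uses their independence of $\Theta$. For the other entries it uses $\langle a_B,y^\circ\rangle=0$.
4. $\langle\theta_n,\hat x\rangle=o(1)$.

By item 2, any $2s_0$ or fewer vectors of one client satisfy $\|\sum\zeta\zeta^\top\|\le2$. So at each $x\in X$, fewer than $s_0$ of its vectors have $|\langle\zeta,x\rangle|>\kappa$. When two points of $X$ are compared, at most $2s_0$ terms of $f_i$ matter.

For $q=3$, the function $\psi''$ is $6$-Lipschitz, so $\nabla^2f_i$ is $12\sqrt2$-Lipschitz on $X$. For $q=2$, the gradient $\nabla f_i$ is $4$-Lipschitz on $X$. Each $f_i$ is convex, so the instance satisfies both assumptions.

By items 1 and 3, $f^*\le f(x^\circ)=F(y^\circ)+o(1)$. The decoy terms are nonnegative, so items 1 and 4 and Lemma 4 give

$$f(\hat x)\ge F(\Theta^\top\hat x)-\frac{c_1\mathsf C}2\ge F(y^\circ)+\frac{c_1\mathsf C}2-o(1).$$

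Averaging over the instances yields one admissible instance on which the error is at least $c_1\mathsf C/3$ with probability at least $0.9$. ∎

## 5 Consequences for Specific Loss Patterns

The theorems reduce each loss model to an evaluation of (2). If client $i$ has $n_i$ gaps, Jensen's inequality and the schedule $u_t=t/(T+1)$ give

$$\frac1m\sum_in_i^{1-\gamma}\le\mathsf C\le\frac1m\sum_I\Big(\frac{b-a}{T+1}\Big)^\gamma . \tag{13}$$

In particular, $\mathsf C\ge(T+1)^{1-\gamma}$ for every pattern.

**Periodic delivery.** If all gaps of client $i$ have length $\tau_i$, the two sides of (13) agree. The optimal error under (N) is then

$$MD^3\cdot\frac1m\sum_i\Big(\frac{\tau_i}{T+1}\Big)^{7/2}$$

up to logarithmic factors. It depends on a power mean of the periods rather than on their maximum.

**Independent loss.** Suppose messages after round 0 are lost independently with a fixed probability $p<1$. The gap containing any given time has a length with geometric tails. So (13) gives $\mathbb E\,\mathsf C\le C_p(T+1)^{1-\gamma}$, with $C_p$ independent of $m$. PACE retains the lossless rate up to logarithmic factors.

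**Corollary 1 (bursts and adversaries).** *Let $0<p\le1/2$ and $m\ge5/p$, and let $1\le\tau\le pT$ be an integer. Consider the patterns in which each client loses at most $pT$ messages, and at most $\tau$ in a row. Their largest capacity is*

$$\Theta\big(T^{1-\gamma}+p(\tau/T)^{\gamma-1}\big).$$

*With no restriction on bursts, it is $\Theta(T^{1-\gamma}+p^\gamma)$.*

*Proof.* For each client, the gaps longer than one have total length at most $2pT$, and each has length at most $2\tau$. The upper bound follows from (13).

For the lower bound, divide rounds $1,\dots,T$ into $L=\lceil T/\tau\rceil$ consecutive windows of length at most $\tau$. Put $r=\lfloor pT/\tau\rfloor$ and $K=\lceil L/r\rceil$, so that $2\le K\le5/p$. Form $K$ disjoint groups of at least $pm/10$ clients, and silence them cyclically, one per window.

Each group loses at most $r$ windows, no two adjacent, so the pattern is admissible. Every $u\in\mathcal U$ splits its unit increase among the windows, where the last window is extended to $T+1$. Each share lies inside a gap of every client silenced in that window. Jensen's inequality gives $\mathsf C\ge(p/10)L^{1-\gamma}$. For the last statement, take $\tau=\lfloor pT\rfloor$. ∎

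Under adversarial loss the error thus has a floor that does not decrease with $T$. Up to logarithmic factors, and in the high-dimensional regime of Theorem 2, the floor is $MD^3p^{9/2}$ under (N) and $MD^2p^3$ under (S). On the pattern above, a method that waits for every client completes only $O(1/p)$ iterations. Its lossless guarantee then gives only $p^{7/2}$ or $p^2$.

**Forward error correction.** The same floors apply when the adversary's budget $p\le1/4$ is counted in packets, with equally many packets per round and round 0 delivered. With a rate-$1/2$ maximum-distance-separable code, a message is lost only if more than half of its packets are. So at most a fraction $2p$ of the messages is lost. Conversely, the adversary can spend its budget on whole rounds, and Theorem 2 covers every code.

## 6 Conclusions

For convex losses and a reliable downlink, one capacity describes the cost of any uplink loss pattern up to logarithmic factors. Its exponent is $9/2$ for Lipschitz Hessians and $3$ for Hessian similarity. PACE attains both bounds without knowing the pattern.

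The results are theoretical, and several limits remain. The logarithmic gap is open, and the lower bound requires large dimension. The hard instance depends on the pattern, so faster rates may be possible when losses are random and independent of the data. Finally, PACE makes no use of partially delivered messages, and we have not determined their value on a general pattern.
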